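\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\par\noindent{\em Proof}: }{\ $\blacksquare$\par\medskip}

\newcommand{\mvd}{\twoheadrightarrow}
\newcommand{\Tab}{\mathit{Tab}}
\newcommand{\Fwd}{\mathit{Fwd}}
\newcommand{\Bwd}{\mathit{Bwd}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\cctaa}{\mathsf{CT}^{\mathsf{core}}_{\forall\forall}}
\newcommand{\sctae}{\mathsf{CT}^{\mathsf{std}}_{\forall\exists}}
\newcommand{\sctaa}{\mathsf{CT}^{\mathsf{std}}_{\forall\forall}}
\newcommand{\soctaa}{\mathsf{CT}^{\mathsf{sobl}}_{\forall\forall}}

\title{Uniform termination of the core chase is $\Pi^0_2$-complete\\
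for multivalued dependencies with two independence atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grahne and Onet showed that it is undecidable whether the core chase with a
set of tuple generating dependencies terminates on all instances, and the
problem is now known to be $\Pi^0_2$-complete. Their reduction uses untyped
dependencies with constants, several relations and long heads.

We show that the problem is already $\Pi^0_2$-complete for embedded
multivalued dependencies over one relation, whose arity is part of the input.
These dependencies are typed and constant-free, with two body atoms and one
head atom. Hardness holds even if all of them are full, except for two
independence atoms. The number two is optimal: with at most one non-full
embedded multivalued dependency the core and standard chases always terminate.
The same completeness result holds for the question whether every instance has
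some terminating standard chase sequence. We also obtain one fixed set of this
form for which core chase termination on a given instance is {\sf RE}-complete.
The proof describes vector spaces over the two-element field by dependencies,
and iterates Collatz-like maps inside these spaces.
\end{abstract}

\noindent{\bf Keywords:} Chase, universal models, multivalued dependencies,
undecidability

\section{Introduction}

The chase began as a test for the implication of functional, multivalued and
join dependencies \cite{MMS79}, and was soon extended to embedded dependencies
\cite{BV84}. Data exchange later made it a tool for computing universal models
\cite{FKMP05,DNR08}. For that purpose the chase has to terminate, preferably on
every instance.

Among the oldest dependencies that force the chase to invent values are
Fagin's {\em embedded multivalued dependencies} (emvds) \cite{Fag77}. Up to the
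order of the columns, an emvd is a tuple generating dependency (tgd)
\[
R(\bar x,\bar y,\bar z,\bar v),\ R(\bar x,\bar y',\bar z',\bar v')
\ \rightarrow\ \exists \bar v''\ R(\bar x,\bar y,\bar z',\bar v'').
\]
If $\bar v$ is empty it is a (full) {\em multivalued dependency} (mvd). If
$\bar x$ is empty it is an {\em independence atom}, written $Y\perp Z$, where
$Y$ and $Z$ are the columns of $\bar y$ and $\bar z$.

For an example, take a relation {\sl Offer(course, term, room, hour)} with the
constraints $\textsl{course}\perp\textsl{term}$ and
$\textsl{room}\perp\textsl{hour}$. Every course runs in every term, and every
room is used at every hour. Start from two rows of constants that differ in all
columns. Repairing the first constraint invents a room and an hour, and
repairing the second invents a course and a term. The number of required pairs
outgrows the number of rows, so the standard chase never stops. Now add the mvd
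saying that (course, term) is independent of (room, hour). The sixteen
combinations of the original values then form a universal model, and the core
chase terminates. We will see that no algorithm can predict the effect of mvds
on a pair of independence atoms.

Our starting point is the main theorem of Grahne and Onet \cite{GO14}: for
arbitrary tgds, termination of the core chase on all instances is undecidable,
and so is the existence of a terminating standard chase sequence for every
instance. The degree of these problems is stated as {\sf coRE} in \cite{GO14}.
The correct degree, given in the journal paper \cite{GO18}, is $\Pi^0_2$.
Since the degree cannot be raised, the way to strengthen the theorem is to
restrict the dependencies. Our main result does this.
\begin{itemize}
\item Both problems are $\Pi^0_2$-complete for sets consisting of mvds and two
independence atoms over one relation (Theorem~\ref{thm:main}).
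\end{itemize}
The arity of the relation is part of the input. This is unavoidable, since a
fixed relation has only finitely many sets of emvds. We are not aware of an
earlier proof that either problem is undecidable for emvds, with any number of
non-full ones. The reduction also applies to single instances.
\begin{itemize}
\item There is a fixed set of mvds and two independence atoms for which core
chase termination on a given instance is {\sf RE}-complete
(Corollary~\ref{cor:fixed}).
\end{itemize}
An elementary argument shows that the main result is sharp.
\begin{itemize}
\item If at most one emvd in a set of emvds is not full, the semi-oblivious,
standard and core chases terminate on all instances. For arbitrary sets of
emvds, termination of the semi-oblivious chase on all instances is decidable in
polynomial time (Theorem~\ref{thm:chain} and Corollary~\ref{cor:one}).
\end{itemize}

There are two obstacles. First, an emvd cannot move a value to another column,
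so it cannot follow an edge of a graph in the usual way. We instead force the
rows to form a vector space, and compute with subspaces. This idea comes from
Herrmann's proof that emvd implication is undecidable \cite{Her95}, which Li
adapted to conditional independence \cite{Li22}. Li also showed, for random
variables, that implication from functional dependencies and two {\em mutual}
independence statements is undecidable \cite{Li24}. Those results concern
implication. To control termination we need to know all models, including the
infinite ones, and we have only two binary independence atoms available.

Second, the chase must terminate on instances that encode nothing meaningful.
In \cite{GO14} a cycle in the instance switches on dependencies that saturate
it. A typed constant-free dependency cannot act as such a switch, because any
single row matches its body. We use a different argument. Since the ring
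$\mathbb F_2[\tau,\tau^{-1}]$ is Noetherian, any input contributes only finitely
many dimensions beyond those of proper computations.

\subsubsection*{Paper outline}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:questions}
eliminates functional dependencies and gives a semantic criterion for
termination. Section~\ref{sec:linear} translates theories of vector spaces into
dependencies. Section~\ref{sec:undec} reviews the known undecidability results,
gives the reduction and proves the main theorem. Section~\ref{sec:guaranteed}
treats the cases in which termination is guaranteed, and
Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\noindent{\bf Tables and instances}.
Let $\UU$ be a finite set of attributes, also called columns. A {\em table} over
$\UU$ is a finite or infinite set of rows. We write $t[X]$ for the restriction of
a row $t$ to $X\subseteq\UU$, and $XY$ for $X\cup Y$. An {\em instance} is a
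finite table whose entries are constants and nulls. It is {\em ground} if it has
no nulls.

A {\em morphism} between tables is a map on rows such that, for each attribute
$A$, rows that agree on $A$ are sent to rows that agree on $A$. Morphisms need not
fix constants. Every homomorphism in the usual sense, which is a map on values
that does fix the constants, induces a morphism. An {\em isomorphism} of tables
is a morphism with an inverse morphism.

\medskip\noindent{\bf Dependencies}.
A {\em functional dependency} (fd) $X\to A$, with $A\notin X$, says that rows
agreeing on $X$ agree on $A$. We write $X\to Y$ for the fds $X\to A$ with
$A\in Y\setminus X$.

For pairwise disjoint $X,Y,Z$, the emvd $X\mvd Y\mid Z$ says that any rows $s,t$
agreeing on $X$ have a {\em witness}, that is, a row $w$ with $w[XY]=s[XY]$ and
$w[XZ]=t[XZ]$. Its {\em scope} is $XYZ$. If the scope is $\UU$, the emvd is
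{\em full}, or an mvd, and is written $X\mvd Y$. The independence atom
$Y\perp Z$ is $\emptyset\mvd Y\mid Z$. All sets of dependencies are finite. A
{\em model} of such a set is a table that satisfies it.

\medskip\noindent{\bf The chase}.
Let $\Sigma$ be a set of emvds. A {\em trigger} consists of an emvd
$X\mvd Y\mid Z$ from $\Sigma$ and rows $s,t$ that agree on $X$. It is
{\em active} if it has no witness. {\em Firing} it adds a witness with fresh
nulls outside the scope.

A {\em standard} chase sequence fires one active trigger at each step. It is
{\em fair} if every trigger that arises eventually has a witness, and
{\em terminating} if it is fair and finite. It is {\em full-first} if a non-full
emvd is fired only when all mvds of $\Sigma$ are satisfied. This is the
Datalog-first strategy of \cite{CDK17}. Since mvds create no values, only
finitely many of their steps can occur consecutively. Hence fair full-first
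sequences always exist.

The {\em semi-oblivious} chase \cite{Mar09} regards two triggers of one emvd as
equivalent if they ask for the same values on its scope. It fires one trigger
from every equivalence class, active or not. The {\em core} chase \cite{DNR08}
repeatedly fires all active triggers in parallel and takes the core.

A {\em universal model} of $I$ and $\Sigma$ is a model of $\Sigma$ that receives a
homomorphism from $I$, and has a homomorphism into every other such model. We use
the following standard facts \cite{FKMP05,DNR08}.
\begin{itemize}
\item[(C1)] The union $K$ of a fair standard chase sequence from $I$ is a
universal model. As emvds are typed and constant-free, every morphism from $I$
to a model of $\Sigma$ extends to $K$, one step at a time.
\item[(C2)] The core chase terminates on $I$ if and only if $I$ and $\Sigma$ have
a finite universal model.
\end{itemize}

As in \cite{GO14}, $\cctaa$ and $\soctaa$ are the classes of dependency sets for
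which the core chase, respectively the semi-oblivious chase, terminates on all
instances. A set is in $\sctae$ if every instance has a terminating standard
sequence, and in $\sctaa$ if all fair standard sequences on all instances are
finite.

\section{Chase termination questions}\label{sec:questions}

Our constructions are easier to describe with fds, but the final dependencies
must be emvds. We first remove the fds, and then describe termination without
mentioning chase sequences.

\subsection{Eliminating functional dependencies}

We duplicate every attribute. This device is known from the implication problem,
where Herrmann \cite{Her95} uses it following Beeri and Vardi.

Let $\Delta$ be a set of fds and emvds over $\UU$. Take a copy $A'$ of every
$A\in\UU$, and put $\widehat X=X\cup\{A':A\in X\}$. The set $\widehat\Delta$ over
$\widehat\UU$ consists of
\begin{itemize}
\item[(D1)] the mvds $A\mvd A'$ and $A'\mvd A$, for every $A\in\UU$;
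\item[(D2)] the mvd $\widehat X\mvd A$, for every fd $X\to A$ in $\Delta$;
\item[(D3)] the {\em double} $\widehat X\mvd\widehat Y\mid\widehat Z$ of every
emvd $X\mvd Y\mid Z$ in $\Delta$.
\end{itemize}
The double of an mvd is an mvd, and the double of an independence atom is an
independence atom.

For a table $N$ over $\UU$, let $\widehat N$ be obtained by copying each column
$A$ into $A'$. In the other direction, let $K$ be a table over $\widehat\UU$. For
each $A$, form the bipartite graph with edges $(t[A],t[A'])$, $t\in K$. Let
$\bar t[A]$ be the connected component containing the edge of $t$, and put
$\overline K=\{\bar t:t\in K\}$. A morphism $K\to L$ induces a morphism
$\overline K\to\overline L$. If $K=\widehat N$, then $\overline K$ is isomorphic
to $N$.

\begin{lemma}\label{lem:double}
\begin{enumerate}
\item If $N$ satisfies $\Delta$, then $\widehat N$ satisfies $\widehat\Delta$.
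\item Let $K$ satisfy (D1) and (D2). Then $\overline K$ satisfies the fds of
$\Delta$. Moreover, $\overline K$ satisfies an emvd if and only if $K$ satisfies
its double.
\end{enumerate}
\end{lemma}

\begin{proof}
In $\widehat N$, the second row of a trigger of (D1) or (D2) is itself a witness,
and (D3) is inherited from $N$. This proves part 1.

For part 2, note that (D1) allows the $AA'$-edge of a row to be replaced by any
adjacent edge, and hence by any edge of the same component. The result is again a
row of $K$. So if $\bar s[X]=\bar t[X]$, we can arrange that
$s[\widehat X]=t[\widehat X]$ without changing $\bar t$.

If now $X\to A$ is in $\Delta$, then (D2) yields a row with edge $(s[A],t[A'])$,
so $\bar s[A]=\bar t[A]$. Likewise, a witness for $s,t$ and a doubled emvd
yields a witness for $\bar s,\bar t$. Conversely, let
$s[\widehat X]=t[\widehat X]$, and let $\bar w$ be a witness for
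$\bar s,\bar t$ and $X\mvd Y\mid Z$. Replace the edges of $w$ by those of $s$ on
$XY$, and by those of $t$ on $Z$. This gives a witness for $s,t$.
\end{proof}

\subsection{A criterion for termination}

Call $\Delta$ {\em keyed} if its fds imply $W\to\UU$ for the scope $W$ of each of
its emvds. In a table satisfying these fds, witnesses are unique.

\begin{definition}\label{def:tame}
A finite table is {\em tame} for $\Delta$ if every morphism from it to a model of
$\Delta$ factors through a finite model of $\Delta$.
\end{definition}

\begin{theorem}\label{thm:criterion}
Let $\Delta$ be keyed and let $I$ be an instance over $\widehat\UU$. Each of the
following statements implies the next. If $I$ is ground, they are equivalent.
\begin{enumerate}
\item[(a)] $\overline I$ is tame for $\Delta$.
\item[(b)] Every fair full-first standard chase sequence with $\widehat\Delta$ on
$I$ is finite.
\item[(c)] Some standard chase sequence with $\widehat\Delta$ on $I$ terminates.
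\item[(d)] The core chase with $\widehat\Delta$ on $I$ terminates.
\end{enumerate}
\end{theorem}

\begin{proof}
(b) implies (c) because fair full-first sequences exist, and (c) implies (d) by
(C1) and (C2).

The proof that (a) implies (b) resembles the usual termination argument for coset
enumeration. Let $I=I_0,I_1,\ldots$ be a fair full-first sequence with union $K$.

\smallskip
{\em Claim.} Let $L$ be either $K$, or some $I_k$ that satisfies (D1) and (D2).
If $N\subseteq\overline L$ contains the images of the rows of $I$ and satisfies
the emvds of $\Delta$, then $N=\overline L$.

\smallskip
We show $\bar w\in N$ for all $w\in L$, by induction on the step that adds $w$.
Let $s,t$ be the rows of the trigger. For (D1) and (D2), the rows $w$ and $t$
differ in at most one column, so $\bar w=\bar t\in N$. For (D3), $\bar w$ is a
witness for $\bar s,\bar t\in N$. Since $N$ contains a witness, and witnesses in
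$\overline L$ are unique by Lemma~\ref{lem:double}, we get $\bar w\in N$. This
proves the claim.

By Lemma~\ref{lem:double}, $\overline K$ is a model of $\Delta$. By (a), the
natural morphism $\overline I\to\overline K$ factors as
$\overline I\to M\to\overline K$, with $M$ a finite model. The resulting morphism
$I\to\widehat M$ extends to $K$ by (C1), and so induces $\overline K\to M$. Let
$e$ be the composite $\overline K\to M\to\overline K$. It fixes the images of the
rows of $I$. If it fixes the two rows of a trigger, it fixes their unique witness.
By the claim, $e$ fixes every row. Hence $\overline K$ is finite.

Suppose the sequence is infinite. Choose a finite $K_0$ with
$I\subseteq K_0\subseteq K$ that maps onto $\overline K$. For all large $k$ we have
$K_0\subseteq I_k$, and edges of $K_0$ that are connected in $K$ are connected in
$I_k$. The image of $K_0$ in $\overline{I_k}$ is then isomorphic to
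$\overline K$. Infinitely many steps fire a non-full emvd, so we can choose such a
$k$ for which $I_k$ satisfies all mvds. By the claim, the image of $K_0$ is all of
$\overline{I_k}$. Thus $\overline{I_k}$ satisfies $\Delta$, and $I_k$ satisfies
$\widehat\Delta$ by Lemma~\ref{lem:double}. No trigger is active on $I_k$, a
contradiction.

Finally, let $I$ be ground and assume (d). By (C2) there is a finite universal
model $L$. It contains $I$ and has a homomorphism to $K$ that fixes $I$. A
morphism $h$ from $\overline I$ to a model $N$ of $\Delta$ gives a morphism
$I\to\widehat N$. This extends to $K$ by (C1), and therefore to $L$. So $h$ factors
through $\overline L$, which is a finite model of $\Delta$.
\end{proof}

\section{Linear theories as dependencies}\label{sec:linear}

Fix finitely many unary and binary relation symbols. A {\em linear structure} is a
vector space $V$ over $\mathbb F_2$, together with a subspace of $V$ for each unary
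symbol and a subspace of $V^2$ for each binary symbol. A {\em homomorphism} of
linear structures is a linear map that preserves the relations.

A {\em linear theory} $T$ is a finite set of rules of two kinds.
\begin{itemize}
\item {\em Horn rules} $\alpha_1,\ldots,\alpha_k\to\beta$. Their atoms have the
form $x=0$, $R(x)$, or $R(x,y)$ with distinct variables $x,y$.
\item {\em Totality rules} $R(x),R'(x)\to\exists y\,F(x,y)$. For each such $F$,
the theory must contain the Horn rule $F(x,y),\,x=0\to y=0$.
\end{itemize}
The last rule says that $F$ is the graph of a partial linear map. A structure is
{\em functional} if it satisfies this rule for every $F$ in a totality rule. As in
Definition~\ref{def:tame}, a finite structure is {\em tame} for $T$ if every
homomorphism from it to a model of $T$ factors through a finite model of $T$.

We translate $T$ first into conditions on normal subgroups, and then into
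dependencies.

\subsection{From linear theories to subgroups}

This step is a form of the classical coordinatization by frames, as used in
\cite{Her95}. Rule (S3) below plays the role of the Fano configuration; compare
\cite{Li22}.

Write the rules of $T$ in the variables $x_1,\ldots,x_p$, where $p\ge3$. Let
$\Omega$ consist of all atoms in these variables, the equations $x_i=x_j$ for
$i\neq j$ (identified with $x_j=x_i$), and one further equation $\mu$, namely
$x_1+x_2+x_3=0$.

A {\em system} is a group $G$ with a normal subgroup $G_\alpha$ for each
$\alpha\in\Omega$. For $X\subseteq\Omega$ put $G_X=\bigcap_{\alpha\in X}G_\alpha$,
with $G_\emptyset=G$. The system {\em of a linear structure} has $G=V^p$, and
$G_\alpha$ is the set of assignments that satisfy $\alpha$.

A system satisfies the {\em inclusion} $X\Rightarrow\alpha$ if
$G_X\subseteq G_\alpha$. We require the following inclusions.
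\begin{itemize}
\item[(S1)] Any two of $x_i=0$, $x_j=0$, $x_i=x_j$ imply the third. For distinct
$i,j,k$, the equations $x_i=x_j$ and $x_j=x_k$ imply $x_i=x_k$.
\item[(S2)] A relational atom $\alpha$ is implied by the equations $x_i=0$ for its
variables. If $x_i$ occurs in $\alpha$ and $x_k$ does not, then $\alpha$ and
$x_i=x_k$ imply the atom obtained from $\alpha$ by replacing $x_i$ with $x_k$.
\item[(S3)] For $\{i,j,k\}=\{1,2,3\}$, the equations $x_i=0$ and $x_j=x_k$ imply
$\mu$. The equations $\mu$, $x_2=0$ and $x_3=0$ imply $x_1=0$.
\item[(S4)] The body of each Horn rule of $T$ implies its head.
\end{itemize}
For pairwise disjoint $X,Y,Z\subseteq\Omega$, a system satisfies the
{\em splitting} $(X,Y,Z)$ if $G_X=G_{XY}G_{XZ}$ and $G_{XYZ}$ is trivial. Put
$Z_j=\{x_i=0:i\ne j\}$. We require the following splittings.
\begin{itemize}
\item[(S5)] $(\emptyset,\{x_j=0\},Z_j)$ and $(\emptyset,\{x_i=x_j\},Z_j)$ for all
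$i\neq j$, and $(\emptyset,\Omega,\emptyset)$.
\item[(S6)] $(\{R(x_1),R'(x_1)\},\{F(x_1,x_2)\},Z_2)$ for each totality rule of
$T$.
\end{itemize}

\begin{lemma}\label{lem:system}
Up to isomorphism, the systems satisfying (S1)--(S6) are exactly the systems of
the models of $T$.
\end{lemma}

\begin{proof}
The system of any linear structure satisfies (S1)--(S3) and (S5). It satisfies
(S4) exactly when the Horn rules hold. Suppose they hold, and consider a splitting
$(X,Y,Z)$ in (S6). Then $G_{XYZ}$ is trivial, because $F$ is the graph of a partial
map. The subgroup $G_{XZ}$ consists of all assignments that vanish outside the
second coordinate. So $G_X=G_{XY}G_{XZ}$ says that every assignment satisfying $X$
can be made to satisfy $F(x_1,x_2)$ by changing $x_2$. This is the totality rule.

It remains to show that a system satisfying (S1)--(S3) and (S5) is the system of a
linear structure. We write $G$ multiplicatively. Let $V_j=G/G_{x_j=0}$. The first
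splittings in (S5) show that the natural map $G\to V_1\times\cdots\times V_p$ is
injective, and that it maps $G_{Z_j}$ onto the $j$th factor. So we identify $G$
with this product.

By (S1), $G_{x_i=x_j}$ is the preimage of a subgroup of $V_i\times V_j$ that is the
graph of a partial injection. By (S5), this injection is total and onto. Identify
each $V_j$ with $V=V_1$ by the isomorphism belonging to $x_1=x_j$. By the
transitivity in (S1), $G_{x_i=x_j}=\{v:v_i=v_j\}$ for all $i\ne j$.

By (S2), the subgroup of a relational atom is the preimage of a subgroup of $V$ or
$V^2$. The latter subgroup does not change when one variable is replaced by an
unused one. Since $p\geq3$, it depends only on the relation symbol.

By (S3), $G_\mu$ contains every element whose first three coordinates are
$(a,a,1)$, $(a,1,a)$ or $(1,a,a)$. Now
\[
(a,a,1)\,(a,1,a)\,(1,a,a)^{-1}=(a^2,1,1),
\]
so the last inclusion in (S3) gives $a^2=1$. Hence $V$ is a vector space over
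$\mathbb F_2$. In additive notation, the elements just listed generate
$\{v:v_1+v_2+v_3=0\}$. If $G_\mu$ were larger, it would contain an element
beginning with $(a,0,0)$, $a\neq0$, which (S3) forbids.
\end{proof}

\subsection{From subgroups to two independence atoms}

A splitting is naturally expressed by a non-full emvd, and we cannot afford one for
each splitting. We therefore arrange copies of $G$ in a cycle. Each splitting gets
its own copy, containing only the columns that it mentions, so that an mvd can
express it. Two independence atoms will make all copies isomorphic.

Number the splittings in (S5) and (S6) by $1,3,\ldots,\ell-1$. Thus $\ell$ is even
and $\ell\geq4$. Indices $j$ are now taken modulo $\ell$. For even $j$ let
$\Omega_j=\Omega$. For odd $j$ let $\Omega_j=XYZ$, where $(X,Y,Z)$ is splitting
$j$. The attribute set $\UU$ is the disjoint union of the blocks
\[
C_j=\{C_j^\alpha:\alpha\in\Omega_j\},\qquad
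D_j=\{D_j^\alpha:\alpha\in\Omega_j\cap\Omega_{j+1}\}\qquad(0\le j<\ell).
\]

Let $\fA$ be a functional structure with system $G$. The table $\Tab(\fA)$ has one
row for each $(g_0,\ldots,g_{\ell-1})\in G^\ell$. This row has the coset
$g_j+G_\alpha$ in column $C_j^\alpha$, and the coset $g_j+g_{j+1}+G_\alpha$ in column
$D_j^\alpha$. Since $\fA$ is functional, each $G_{\Omega_j}$ is trivial. So the block
$C_j$ determines $g_j$, and the block $D_j$ determines $g_j+g_{j+1}$.

The set $\Delta_T$ consists of the following dependencies.
\begin{itemize}
\item[(W1)] For $\alpha\in\Omega_j\cap\Omega_{j+1}$, the fds saying that any two of
$C_j^\alpha$, $C_{j+1}^\alpha$, $D_j^\alpha$ determine the third.
\item[(W2)] $C_jD_j\to C_{j+1}$ and $C_{j+1}D_j\to C_j$.
\item[(W3)] The fds saying that any $\ell-1$ of the blocks $D_j$ determine the
remaining one.
\item[(W4)] $D_0\cdots D_{\ell-1}\,C_i^\alpha\to C_j^\alpha$, for $i\neq j$ and
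$\alpha\in\Omega_i\cap\Omega_j$.
\item[(W5)] $\{C_0^\beta:\beta\in X\}\to C_0^\alpha$, for each inclusion
$X\Rightarrow\alpha$ in (S1)--(S4).
\item[(W6)] The mvds $C_jC_{j+2}\mvd D_jC_{j+1}D_{j+1}$.
\item[(W7)] For odd $j$ with splitting $(X,Y,Z)$, the mvd
$(\UU\setminus Y^*Z^*)\mvd Y^*\mid Z^*$. Here $Y^*$ consists of the columns
$D_{j-1}^\alpha,C_j^\alpha,D_j^\alpha$ with $\alpha\in Y$, and $Z^*$ is defined in
the same way.
\item[(W8)] The two independence atoms
\begin{align*}
D_0\,C_2C_4\cdots C_{\ell-2}\ &\perp\ C_0\,D_2D_4\cdots D_{\ell-2},\\
C_1C_3\cdots C_{\ell-1}\ &\perp\ D_1D_3\cdots D_{\ell-1}.
\end{align*}
\end{itemize}
In the first atom, $C_0$ and $D_0$ have changed sides. This makes $C_0$ independent
of $C_2$. By (W2) and (W1), $\Delta_T$ is keyed.

\begin{lemma}\label{lem:cycle}
\begin{enumerate}
\item If $\fA$ is a model of $T$, then $\Tab(\fA)$ is a model of $\Delta_T$.
\item Let $N$ be a model of $\Delta_T$ and $s\in N$. Then there are a model $\fA$ of
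$T$ and an isomorphism from $N$ to $\Tab(\fA)$ that sends $s$ to the zero row.
\end{enumerate}
\end{lemma}

\begin{proof}
For part 1, (W1), (W2) and (W5) follow from the definition and
Lemma~\ref{lem:system}. The sums $g_j+g_{j+1}$ add up to zero, which gives (W3). Two
rows that agree on all $D_j$ differ by the same element of $G$ in every position,
which gives (W4). For (W6), take $g_{j+1}$ from the first row and all other
positions from the second. The rows $(g_i)$ and $(g_i')$ of a trigger of (W7) differ
only in position $j$, and $g_j+g_j'\in G_X$. Write $g_j+g'_j=y+z$ with $y\in G_{XY}$
and $z\in G_{XZ}$. Putting $g_j+y$ in position $j$ gives a witness. Finally, for
either parity of $j$, the elements $g_j$ and $g_j+g_{j+1}$ can all be chosen
independently. This gives (W8).

We prove part 2 in five steps. For $t\in N$ write $t_j=t[C_j]$, and let
$N_j=\{t_j:t\in N\}$.

\smallskip
{\em Step 1: links.}
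By (W1), $t_j$ and $t_{j+1}$ determine $t[D_j]$. We may therefore identify $t$ with
$(t_0,\ldots,t_{\ell-1})$. The blocks $C_j$ and $D_j$ are on opposite sides of an atom
in (W8), so every value of $D_j$ occurs in a row with every element of $N_j$. By
(W2), a value $d$ of $D_j$ thus defines an injection $d:N_j\to N_{j+1}$, where
$d(t_j)=t_{j+1}$ whenever $t[D_j]=d$. We call $d$ a {\em $j$-link}. Two $j$-links that
agree at one point are equal.

\smallskip
{\em Step 2: moves.}
For a $j$-link $d$, the {\em move} $(j,d)$ replaces $t_{j+1}$ by $d(t_j)$ and keeps the
other $t_i$. It is {\em legal} at $t$ if the result is a row of $N$. By (W6), it is
legal if some row $u$ has $u_j=t_j$, $u_{j+2}=t_{j+2}$ and $u[D_j]=d$. The atoms (W8)
supply such a row in each of these cases:
\begin{itemize}
\item[(i)] $j\notin\{0,\ell-2\}$;
\item[(ii)] $j=\ell-2$, and $d$ occurs in some row together with $t_0$;
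\item[(iii)] $j=0$, and $d$ occurs in some row together with $t_2$.
\end{itemize}
We show that all moves are legal. Let $d_0,\ldots,d_{\ell-1}$ be the links of any one
row, and let $c=d_{\ell-1}\circ\cdots\circ d_0$. Call $a\in N_0$ {\em good} if it occurs
in a row with $d_{\ell-2}$.

For $b\in N_{\ell-2}$, take a row containing $b$ and $d_{\ell-2}$, and make the move
$(\ell-1,d_{\ell-1})$. This shows that $d_{\ell-1}(d_{\ell-2}(b))$ is good. In particular,
every value of $c$ is good.

Now let $a$ be good. Take a row containing $a$ and $d_0$, and make the moves $(j,d_j)$
for $j=1,\ldots,\ell-2$, in this order. They are legal by (i) and (ii), and they leave
$a$ in place. The resulting row has the links $d_0,\ldots,d_{\ell-2}$, and hence also
$d_{\ell-1}$, by (W3). So $c(a)=a$.

It follows that $c\circ c=c$. As $c$ is injective, it is the identity. Hence every $a$
is good and every $d_j$ is bijective. Every element of $N_2$ now has the form
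$d_1(d_0(a))$. The move $(1,d_1)$, made at a row containing $a$ and $d_0$, shows that this
element occurs with $d_0$. Since every link belongs to some row, the conditions in (ii)
and (iii) always hold.

\smallskip
{\em Step 3: the group.}
The links of $s$ are bijections whose composite is the identity. Use them to identify
all $N_j$ with $N_0$. The $j$-links then form a set $\Gamma_j$ of permutations of $N_0$
that contains the identity. Fix $j$. By making moves with the indices
$j+1,j+2,\ldots,j-1$, we can prescribe all links of a row except its $j$-link. The
$j$-link is then the inverse of their composite.

Choosing all but one or two of the prescribed links to be the identity, we get
$\Gamma_i^{-1}\subseteq\Gamma_j$ for $i\neq j$, and
$(\Gamma_1\Gamma_0)^{-1}\subseteq\Gamma_2$. Since $\ell\ge4$, the $\Gamma_j$ are therefore one
and the same group $G$. It acts freely on $N_0$ by Step~1. It acts transitively, because
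$C_0$ and $C_2$ are independent and two links carry $t_0$ to $t_2$.

Identify $g\in G$ with $g(s_0)$. Then $N=G^\ell$ and $s=(1,\ldots,1)$. The $j$-link of a row
$t$ is $t_{j+1}t_j^{-1}$.

\smallskip
{\em Step 4: the columns.}
For $\alpha\in\Omega_j$ and $a,b\in G$, write $a\equiv_j^\alpha b$ if $a$ and $b$, as values
of $C_j$, agree on $C_j^\alpha$. For any $g_0,\ldots,g_{\ell-1}$, the rows $(g_ka)_k$ and
$(g_kb)_k$ have the same links. So (W4) gives
\[
a\equiv_i^\alpha b\ \Longrightarrow\ ga\equiv_j^\alpha gb
\qquad(g\in G,\ i\neq j,\ \alpha\in\Omega_i\cap\Omega_j).
\]
Every $\alpha$ lies in $\Omega_0\cap\Omega_2$. Hence the relations $\equiv_j^\alpha$ coincide,
and their classes are the left cosets of a subgroup $G_\alpha$.

Let $\alpha\in\Omega_j\cap\Omega_{j+1}$ and $a\in G$. Apply (W1) to rows with $t_j=a$. It shows
that $j$-links $g,g'$ agree on $D_j^\alpha$ if and only if $gaG_\alpha=g'aG_\alpha$. Taking
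$a=1$, we see that column $D_j^\alpha$ records the coset of the link. Since the condition does
not depend on $a$, the subgroup $G_\alpha$ is normal. This applies to every $\alpha\in\Omega$,
because $(\emptyset,\Omega,\emptyset)$ is one of the splittings.

\smallskip
{\em Step 5: the conditions.}
By (W5), this system satisfies (S1)--(S4). Let $(X,Y,Z)$ be splitting $j$. Distinct values of
$C_j$ differ in some column, so $G_{XYZ}$ is trivial. For $g\in G_X$, apply (W7) to $s$ and the
row that has $g$ in position $j$ and $1$ elsewhere. The entry $h$ in position $j$ of the witness
satisfies $h\in G_{XY}$ and $h^{-1}g\in G_{XZ}$. So (S5) and (S6) hold.

By Lemma~\ref{lem:system}, $G$ is the system of a model $\fA$ of $T$. By Steps 3 and 4, $N$ is
isomorphic to $\Tab(\fA)$, with $s$ as the zero row.
\end{proof}

\begin{lemma}\label{lem:morphisms}
Let $\fB$ and $\fA$ be functional. The morphisms $\Tab(\fB)\to\Tab(\fA)$ that preserve the zero
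row are exactly the maps that apply one homomorphism $\fB\to\fA$ in all coordinates.
\end{lemma}

\begin{proof}
A homomorphism maps each $G_\alpha$ of $\fB$ into that of $\fA$, so it induces such a morphism.

Conversely, let $h$ be a morphism preserving zero. It preserves agreement on each $C_j$, so it
has the form $(g_j)_j\mapsto(h_j(g_j))_j$ with $h_j(0)=0$. It preserves agreement on $D_j$, so
$h_j(a)+h_{j+1}(b)$ depends only on $a+b$. Comparing the pairs $(a,b)$, $(a+b,0)$ and $(0,a+b)$
gives
\[
h_j(a)+h_{j+1}(b)=h_j(a+b)=h_{j+1}(a+b).
\]
So all $h_j$ equal one linear map $\eta$. The columns of $C_0$ show that $\eta$ preserves each
$G_\alpha$. The equations $x_i=0$ force $\eta$ to act coordinatewise. The equations $x_i=x_j$ force
it to act by the same map in each coordinate. The relational atoms make this map a homomorphism.
\end{proof}

\begin{theorem}\label{thm:transfer}
Let $T$ be a linear theory.
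\begin{enumerate}
\item A finite functional structure $\fF$ is tame for $T$ if and only if $\Tab(\fF)$ is tame for
$\Delta_T$.
\item If all finite structures are tame for $T$, then all finite tables are tame for $\Delta_T$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\fF$ be tame, and consider a morphism from $\Tab(\fF)$ to a model $N$. By
Lemma~\ref{lem:cycle}, we may assume that $N=\Tab(\fA)$ for a model $\fA$, and that zero is
preserved. By Lemma~\ref{lem:morphisms}, the morphism comes from a homomorphism $\fF\to\fA$. This
factors through a finite model $\fB$, so the morphism factors through the finite model $\Tab(\fB)$.

Conversely, let $\Tab(\fF)$ be tame, and let $h$ be a homomorphism from $\fF$ to a model $\fA$. The
induced morphism factors through a finite model $M$. Write $M=\Tab(\fB)$, choosing as its zero row
the image of the zero row of $\Tab(\fF)$. Both factors then preserve zero. By
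Lemma~\ref{lem:morphisms}, $h$ factors through the finite model $\fB$.

For part 2, the empty table is trivially tame. Consider a morphism from a nonempty finite table to
a model $\Tab(\fA)$. The coordinates of the rows in its image span a finite subspace. Let $\fF$ be the
substructure of $\fA$ induced on this subspace. Then $\Tab(\fF)$ is isomorphic to a subtable of
$\Tab(\fA)$ that contains the image, and it is tame by part 1.
\end{proof}

\section{Undecidability of termination}\label{sec:undec}

We first recall what is known for general tgds.

\begin{theorem}\label{thm:known}
\begin{enumerate}
\item Termination of the core chase with a given set on a given instance is {\sf RE}-complete
{\em\cite{DNR08}}.
\item Termination on all instances is {\sf RE}-complete for the oblivious and semi-oblivious chases
{\em\cite{Mar09,GM14}}. For the oblivious chase it is undecidable even for single-head tgds over binary
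relations {\em\cite{BFO20}}.
\item $\cctaa$ and $\sctae$ are undecidable {\em\cite{GO14}}, and in fact $\Pi^0_2$-complete
{\em\cite{GO18}}.
\item $\sctaa$ is $\Pi^1_1$-complete {\em\cite{CGLT25}}.
\item There is a recognizable class of tgd sets with decidable conjunctive query entailment, in which
termination on all instances is undecidable for all these chase variations {\em\cite{LM26}}.
\end{enumerate}
\end{theorem}

We strengthen parts 1 and 3. The reduction in \cite{GO14} starts from word rewriting. We start from
maps that are affine on residue classes. Gogacz and Marcinkowski \cite{GM14} also use such maps for
chase termination, with a different encoding.

\medskip\noindent{\bf Collatz maps}.
A {\em Collatz map} $g$ is given by a modulus $m\ge2$, a set of residues
$\mathcal R\subseteq\{1,\ldots,m-1\}$, and integers $0<b_r<a_r$ for $r\in\mathcal R$. It is the partial map
on the positive integers with
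\[
g(mk+r)=a_rk+b_r\qquad(k\geq0,\ r\in\mathcal R),
\]
undefined elsewhere. We say that $g$ {\em halts} on $n$ if some iterate $g^i(n)$ is undefined. It is
{\em mortal} if it halts on all positive integers.

A {\em Fractran program} \cite{Con87} is a finite list of positive fractions. It repeatedly multiplies a
positive integer by the first fraction that gives an integer, and halts if there is none. We use two
published results. Some Fractran program halts on an {\sf RE}-complete set of inputs (\cite{Con87}; see
also \cite[Lemma~2.8]{EGH09}). It is $\Pi^0_2$-complete whether a given Fractran program halts on all
positive integers \cite[Theorem~2.2]{EGH09}.

\begin{lemma}\label{lem:collatz}
Mortality of Collatz maps is $\Pi^0_2$-hard, and some Collatz map halts on an {\sf RE}-complete set.
\end{lemma}

\begin{proof}
Let $d$ be a common multiple of the denominators of a Fractran program. Write $n=dk+c$ with
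$1\le c\le d$. Which fraction applies to $n$, if any, depends only on $c$. If it is $\rho$, the next value
is $d\rho k+c\rho$, where $d\rho$ and $c\rho$ are positive integers.

Put $m=2d$. For each such $c$, put $r=2c-1$ into $\mathcal R$, with $a_r=2d\rho$ and $b_r=2c\rho-1$. Then $g$
sends $2n-1$ to $2n\rho-1$. So $g$ halts on $2n-1$ exactly when the program halts on $n$. It is undefined on
even numbers.
\end{proof}

\noindent{\bf The reduction}.
Fix a Collatz map $g$. The linear theory $T_g$ has unary symbols $\Fwd$ and $\Bwd$, and binary symbols
$S$, $P$, $Q$ and $F_{r,j}$, for $r\in\mathcal R$ and $1\le j\le a_r$. Intuitively, the number $n$ is an
$S$-walk that leaves zero, visits $n$ nonzero vectors, and returns to zero. A $P$-step cannot return to zero,
and a $Q$-step cannot leave it. The maps $F_{r,j}$ turn a walk for $n$ into a walk for $g(n)$.

A rule with several head atoms abbreviates one rule for each of them. The first rules are:
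\begin{itemize}
\item[(T1)] $P(x,y),\,y=0\to x=0$ \quad and \quad $Q(x,y),\,x=0\to y=0$.
\item[(T2)] $\Fwd(x),\,S(x,y)\to\Fwd(y)$ \quad and \quad $\Bwd(y),\,S(x,y)\to\Bwd(x)$.
\item[(T3)] $\Fwd(x),\,\Bwd(x)\to\exists y\,F_{r,j}(x,y)$ \quad and \quad $F_{r,j}(x,y),\,x=0\to y=0$.
\end{itemize}
Let $\sigma_k$ abbreviate $S(z_0,z_1),\ldots,S(z_{k-1},z_k)$. For each $r\in\mathcal R$, writing $a=a_r$ and
$b=b_r$, we add:
\begin{itemize}
\item[(T4)] $F_{r,j}(x,u),\,F_{r,j+1}(x,v)\to S(u,v),\,P(u,v),\,Q(u,v)$, for $1\le j<a$, $j\neq b$.
\item[(T5)] $\sigma_r,\,F_{r,b}(z_0,u),\,F_{r,b+1}(z_r,v)\to S(u,v),\,Q(u,v)$.\\
The same body together with $P(z_{r-1},z_r)$ implies $P(u,v)$.
\item[(T6)] $\sigma_{m-r},\,F_{r,a}(z_0,u),\,F_{r,1}(z_{m-r},v)\to S(u,v),\,P(u,v)$.\\
The same body together with $Q(z_{m-r-1},z_{m-r})$ implies $Q(u,v)$.
\end{itemize}
The reduction is
\[
g\ \mapsto\ \Sigma_g=\widehat{\Delta_{T_g}}.
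\]
The set $\Sigma_g$ is computable from $g$, and consists of mvds and two independence atoms.

A {\em path} in a structure is a sequence $x=(x_i)_{i\in\mathbb Z}$ of vectors, only finitely many of them
nonzero, with $(x_i,x_{i+1})\in S$ for all $i$. In the theory of linear relations these are called singular
chains. The pair $(x_i,x_{i+1})$ is {\em step $i$}. A {\em gap} of $x$ is a positive difference $i'-i$, where
step $i$ is not in $Q$ and step $i'$ is not in $P$. A path has finitely many gaps, since $(0,0)\in P\cap Q$.

Let $H$ be the set of all entries of paths. It is a subspace, because paths are closed under sums and shifts.
In a model of $T_g$ we have $H\subseteq\Fwd\cap\Bwd$, by (T2) and because both subspaces contain zero. By (T3),
$F_{r,j}$ is the graph of a partial linear map $f_{r,j}$ that is defined at least on $\Fwd\cap\Bwd$. We call
these maps the {\em operators}.

\begin{lemma}\label{lem:paths}
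In every model of $T_g$, the operators map $H$ into $H$. If $g$ halts on all gaps of a path, then the entries of
this path lie in a finite subspace of $H$ that is closed under the operators.
\end{lemma}

\begin{proof}
Let $x$ be a path, $r\in\mathcal R$, $a=a_r$ and $b=b_r$. For $k\in\mathbb Z$ define
\[
y_{ak+j}=
\begin{cases}
f_{r,j}(x_{mk+1}) & \text{if } 1\le j\le b,\\
f_{r,j}(x_{mk+r+1}) & \text{if } b<j\le a.
\end{cases}
\]
Rules (T4)--(T6) give the following.
\begin{itemize}
\item Step $ak+j$ of $y$ is in $S\cap P\cap Q$, for $1\le j<a$, $j\ne b$.
\item Step $ak+b$ of $y$ is in $S\cap Q$. It is in $P$ if step $mk+r$ of $x$ is.
\item Step $ak$ of $y$ is in $S\cap P$. It is in $Q$ if step $mk$ of $x$ is.
\end{itemize}
So $y$ is a path. Each of its gaps has the form $a(k'-k)+b$, where step $mk$ of $x$ is not in $Q$ and step $mk'+r$
of $x$ is not in $P$. The gap is positive and $b<a$, so $k'\ge k$. Hence $m(k'-k)+r$ is a gap of $x$, and $g$ maps
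it to the given gap of $y$.

Shifting a path does not change its gaps. Applying the construction to the shifts of $x$, we see that every
$f_{r,j}(x_i)$ is an entry of a path whose gaps are $g$-images of gaps of $x$. In particular, $H$ is closed under
the operators.

A nonzero path has a gap. Indeed, if $x_{i+1}$ and $x_{i'}$ are its first and last nonzero entries, then $i'-i$ is a
gap by (T1). Now suppose that $g$ halts on all gaps of $x$, and choose $q$ such that $g^q$ is undefined on all of
them. Then every composite of $q$ operators sends every entry of $x$ to zero. The entries of $x$ and their images
under composites of fewer than $q$ operators span the required finite subspace.
\end{proof}

For $n\ge1$, we define the {\em line} $\fL_n$. Its vectors are the sequences $v=(v[i])_{i\in\mathbb Z}$ over
$\mathbb F_2$ that vanish outside $\{1,\ldots,n\}$. Say that a pair $(v,w)$ {\em matches at $i$} if $w[i+1]=v[i]$. The
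pair belongs to
\begin{itemize}
\item $S$ if it matches at all $i\notin\{0,n\}$,
\item $P$ if it matches at all $i\ne0$,
\item $Q$ if it matches at all $i\ne n$.
\end{itemize}
The other relations are the zero subspaces, so $\fL_n$ is functional. Let $e_1,\ldots,e_n$ be the unit vectors, and
put $e_i=0$ for all other $i$. Then $(e_i)_i$ is a path. Only step $0$ is outside $Q$, and only step $n$ is outside $P$.

\begin{theorem}\label{thm:line}
The line $\fL_n$ is tame for $T_g$ if and only if $g$ halts on $n$.
\end{theorem}

\begin{proof}
Suppose that $g$ halts on $n$, and let $h$ be a homomorphism from $\fL_n$ to a model. The path $(h(e_i))_i$ has no gap
other than $n$. By Lemma~\ref{lem:paths}, the image of $h$ lies in a finite subspace of $H$ that is closed under the
operators. The substructure induced on this subspace is a finite model.

Now suppose that $n_l=g^l(n)$ is defined for all $l\ge0$. We construct a model $\fA$. Its space and its relations
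$S,P,Q$ are those of the direct sum of the lines $\fL_{n_l}$, $l\geq 0$. Both $\Fwd$ and $\Bwd$ are the whole space.
The operator $f_{r,j}$ is zero on summand $l$ unless $n_l\equiv r\pmod m$. In that case, with $a=a_r$ and $b=b_r$, it
maps summand $l$ to summand $l+1$ by
\[
(f_{r,j}v)[ak+j]=
\begin{cases}
v[mk+1] & \text{if } j\le b,\\
v[mk+r+1] & \text{if } j>b,
\end{cases}
\qquad(k\in\mathbb Z),
\]
all other coordinates being zero. To see that this is well defined, write $n_l=mq+r$, so that $n_{l+1}=aq+b$. A nonzero
coordinate requires $0\le k\le q$ in the first case, and $0\le k<q$ in the second. In both cases
$1\le ak+j\le n_{l+1}$.

Rules (T1)--(T3) follow directly from the definitions. The other rules can be checked on one summand $l$ at a time, and
they are trivial unless $n_l\equiv r$. For (T4), the pair $(f_{r,j}v,f_{r,j+1}v)$ matches everywhere.

For (T5), suppose that $\sigma_r$ holds. An $S$-step matches at every index that is not congruent to $0$ or $r$ modulo
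$m$. Hence $z_0[mk+1]=z_{r-1}[mk+r]$. So the pair $(f_{r,b}z_0,f_{r,b+1}z_r)$ matches at $ak+b$ exactly when
$(z_{r-1},z_r)$ matches at $mk+r$. At all other indices it matches trivially. Thus it can fail only at
$aq+b=n_{l+1}$, and it does not fail there if $(z_{r-1},z_r)\in P$.

For (T6) we similarly have $z_0[m(k-1)+r+1]=z_{m-r-1}[mk]$. So $(f_{r,a}z_0,f_{r,1}z_{m-r})$ matches at $ak$ exactly when
$(z_{m-r-1},z_{m-r})$ matches at $mk$, and it matches at all other indices. It can fail only at $0$, and it does not
fail there if $(z_{m-r-1},z_{m-r})\in Q$. Hence $\fA$ is a model.

Suppose that the inclusion of $\fL_n$ as summand $0$ factors through a model $\fB$. Let $y_0$ be the image of $e_1$ in
$\fB$. It is an entry of a path. By Lemma~\ref{lem:paths}, we can define $y_{l+1}=f_{r_l,1}(y_l)$ in $\fB$ for all $l$,
where $r_l=n_l\bmod m$. By induction, the homomorphism $\fB\to\fA$ sends $y_l$ to the vector $e_1$ of summand $l$. So
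$\fB$ is infinite, and $\fL_n$ is not tame.
\end{proof}

Let $I_n$ be the table $\widehat{\Tab(\fL_n)}$, with its entries read as constants. It is computable from $g$ and $n$.

\begin{corollary}\label{cor:fixed}
The core chase with $\Sigma_g$ terminates on $I_n$ if and only if $g$ halts on $n$. Consequently, there is a fixed set
of mvds and two independence atoms for which core chase termination on a given instance is {\sf RE}-complete.
\end{corollary}

\begin{proof}
The first statement combines Theorems~\ref{thm:criterion}, \ref{thm:transfer}(1) and \ref{thm:line}. Hardness follows
from Lemma~\ref{lem:collatz}, and membership from running the core chase.
\end{proof}

\noindent{\bf The uniform case}.
An arbitrary finite structure need not resemble a line. It may contain $S$-cycles. It may also put vectors that lie on no
path into $\Fwd$ or $\Bwd$, and (T2) then spreads these marks along $S$. The next lemma bounds the effect of such marks.

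\begin{lemma}\label{lem:noether}
Let $J$ be a finite subspace of a linear structure, and let $S'=S+(J\times J)$. There is a finite subspace $J'$ such that
all entries of all paths with respect to $S'$ lie in $H+J'$.
\end{lemma}

\begin{proof}
The $S'$-paths form a module over $\Lambda=\mathbb F_2[\tau,\tau^{-1}]$, where $\tau$ acts as the shift. The finitely
supported sequences in the finite space $S'/S$ form a finitely generated $\Lambda$-module. The map
\[
(x_i)_i\ \longmapsto\ \big((x_i,x_{i+1})+S\big)_i
\]
from the first module to the second is $\Lambda$-linear, and its kernel consists of the $S$-paths. Since $\Lambda$ is
Noetherian, its image is finitely generated. Choose finitely many $S'$-paths whose images generate it. Every $S'$-path is
then the sum of an $S$-path and finitely many shifts of the chosen paths. A shift has the same entries as the original
path. So we can take for $J'$ the span of the entries of the chosen paths.
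\end{proof}

\begin{theorem}\label{thm:uniform}
If $g$ is mortal, then every finite structure is tame for $T_g$.
\end{theorem}

\begin{proof}
Let $h$ be a homomorphism from a finite structure to a model $\fA$, and let $J$ be its image. We work inside $\fA$. Let
$\Phi\subseteq\Fwd$ be the least subspace that contains $J\cap\Fwd$ and is closed under $S$-successors. Let
$\Psi\subseteq\Bwd$ be the least subspace that contains $J\cap\Bwd$ and is closed under $S$-predecessors. Both contain
zero, so both contain $H$.

Let $S'$ and $J'$ be as in Lemma~\ref{lem:noether}. The vectors reachable from zero by $S'$-steps form a subspace, since
two walks can be padded with initial zeros and added. This subspace contains $J$ and is closed under $S$-successors, so it
contains $\Phi$. Symmetrically, zero is reachable by $S'$-steps from every vector in $\Psi$. Every vector in
$\Phi\cap\Psi$ is therefore an entry of an $S'$-path. Hence $H\subseteq\Phi\cap\Psi\subseteq H+J'$, and
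\[
\Phi\cap\Psi=H+E,\qquad\text{where } E=\Phi\cap\Psi\cap J' \text{ is finite.}
\]

All operators are defined on $E$. Put $U_0=J+E+\sum_{r,j}f_{r,j}(E)$. Since $g$ is mortal, Lemma~\ref{lem:paths} applies
to a path through each of the finitely many vectors in $U_0\cap H$. Summing the resulting subspaces, we get a finite
subspace $H_0$ that is closed under the operators, with $U_0\cap H\subseteq H_0\subseteq H$. Let $U=U_0+H_0$. Then $U$ is
finite and $U\cap H=H_0$.

Let $\fB$ be the structure on $U$ whose binary relations are induced from $\fA$, and in which $\Fwd$ is $\Phi\cap U$ and
$\Bwd$ is $\Psi\cap U$. Then $h$ factors through $\fB$. The rules (T2) hold in $\fB$ by the choice of $\Phi$ and $\Psi$.
The other Horn rules do not mention $\Fwd$ or $\Bwd$, so they are inherited from $\fA$.

For totality, let $u\in U\cap\Phi\cap\Psi$. Write $u=v+e$ with $v\in H$ and $e\in E$. Then $v\in U\cap H=H_0$, and so
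\[
f_{r,j}(u)\in H_0+f_{r,j}(E)\subseteq U.
\]
Thus $\fB$ is a finite model of $T_g$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
The membership problems for $\cctaa$ and $\sctae$ are $\Pi^0_2$-complete for sets consisting of mvds and two independence
atoms over one relation, whose arity is part of the input. More precisely, for every Collatz map $g$:
\begin{enumerate}
\item If $g$ is mortal, then on every instance all fair full-first standard chase sequences with $\Sigma_g$ are finite,
and the core chase terminates.
\item If $g$ is not mortal, then on some ground instance neither the core chase nor any standard chase sequence with
$\Sigma_g$ terminates.
\end{enumerate}
\end{theorem}

\begin{proof}
If $g$ is mortal, all finite tables are tame for $\Delta_{T_g}$, by Theorems~\ref{thm:uniform} and \ref{thm:transfer}(2).
Theorem~\ref{thm:criterion} then gives part 1. If $g$ does not halt on $n$, the core chase does not terminate on $I_n$, by
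Corollary~\ref{cor:fixed}. By Theorem~\ref{thm:criterion}, no standard sequence terminates on $I_n$ either. This gives part 2.

Hardness of both problems now follows from Lemma~\ref{lem:collatz}. Both are in $\Pi^0_2$, because each asks whether for
every instance there is a finite run of the chase that ends in a model.
\end{proof}

\section{Guaranteed termination}\label{sec:guaranteed}

We finally show that two non-full dependencies are needed. Call a set of emvds {\em nested} if its scopes are linearly
ordered by inclusion. The first half of the next theorem is a special case of weak acyclicity \cite{FKMP05,Mar09}. We
include the short direct argument.

\begin{theorem}\label{thm:chain}
Let $\Sigma$ be a set of emvds. If $\Sigma$ is nested, it belongs to $\soctaa$, $\sctaa$ and $\cctaa$. If it is not nested,
then $\Sigma\notin\soctaa$.
\end{theorem}

\begin{proof}
Let $W_1\subset\cdots\subset W_k$ be the scopes, and consider a semi-oblivious or standard sequence. An emvd fires at most
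once for each tuple of values on its scope. New values in the columns of $W_i$ are created only by emvds whose scope is one
of $W_1,\ldots,W_{i-1}$. By induction on $i$, the columns of $W_i$ receive finitely many values, and the emvds with scope
$W_i$ fire finitely often. So the sequence is finite. The core chase terminates by (C1) and (C2).

Now let $\xi,\xi'\in\Sigma$ have scopes $W,W'$, with $A\in W\setminus W'$ and $B\in W'\setminus W$. Suppose that the
semi-oblivious chase terminates on a nonempty instance. A row paired with itself is a trigger, so $\xi$ fires and creates a
null in column $B$. Consider the last step that creates a null in column $A$ or $B$, and let $t$ be the row it adds. By
symmetry, assume that the null is $t[B]$. The trigger of $\xi'$ on $t,t$, or an equivalent one, must fire. It fires at a later
step, because $B\in W'$. That step creates a null in column $A$, a contradiction.
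\end{proof}

\begin{corollary}\label{cor:one}
A set of emvds with at most one non-full member belongs to $\soctaa$, $\sctaa$ and $\cctaa$. For arbitrary sets of emvds,
membership in $\soctaa$ is decidable in polynomial time.
\end{corollary}

The table below collects our results on termination on all instances.

\begin{center}
\begin{tabular}{l||c|c|c}
Sets of emvds & $\soctaa$ & $\sctae$ & $\cctaa$\\
\hline\hline
at most one non-full emvd & always & always & always\\
mvds and two independence atoms & {\sf PTIME} & $\Pi^0_2$-complete & $\Pi^0_2$-complete\\
arbitrary & {\sf PTIME} & $\Pi^0_2$-complete & $\Pi^0_2$-complete
\end{tabular}
\end{center}

\section{Conclusions}\label{sec:concl}

The problems $\cctaa$ and $\sctae$ are as hard for mvds with two independence atoms as they are for arbitrary tgds. Their
hardness needs no constants, no second relation, no long bodies or heads, and no movement of values between columns. Among
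emvds, the step from one non-full dependency to two is a step from guaranteed termination to $\Pi^0_2$-completeness.

Our reduction does not settle $\sctaa$ for emvds. It guarantees termination of the standard chase only when the mvds have
priority, since they simulate the fds. Whether $\sctaa$ is decidable for emvds is left open.

\begin{thebibliography}{99}

\bibitem{BFO20}
B.~Bednarczyk, R.~Ferens, and P.~Ostropolski-Nalewaja.
All-instances oblivious chase termination is undecidable for single-head binary TGDs.
In {\em IJCAI}, pages 1719--1725, 2020.

\bibitem{BV84}
C.~Beeri and M.~Y. Vardi.
A proof procedure for data dependencies.
{\em J. ACM}, 31(4), 1984.

\bibitem{CDK17}
D.~Carral, I.~Dragoste, and M.~Kr\"otzsch.
Restricted chase (non)termination for existential rules with disjunctions.
In {\em IJCAI}, 2017.

\bibitem{CGLT25}
D.~Carral, L.~Gerlach, L.~Larroque, and M.~Thomazo.
Restricted chase termination: You want more than fairness.
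{\em Proc. ACM Manag. Data}, 3(2), Article 109, 2025.

\bibitem{Con87}
J.~H. Conway.
FRACTRAN: A simple universal programming language for arithmetic.
In {\em Open Problems in Communication and Computation}. Springer, 1987.

\bibitem{DNR08}
A.~Deutsch, A.~Nash, and J.~B. Remmel.
The chase revisited.
In {\em PODS}, 2008.

\bibitem{EGH09}
J.~Endrullis, C.~Grabmayer, and D.~Hendriks.
Complexity of Fractran and productivity.
In {\em CADE}, 2009. Numbering as in arXiv:0903.4366.

\bibitem{Fag77}
R.~Fagin.
Multivalued dependencies and a new normal form for relational databases.
{\em ACM Trans. Database Syst.}, 2(3), 1977.

\bibitem{FKMP05}
R.~Fagin, P.~G. Kolaitis, R.~J. Miller, and L.~Popa.
Data exchange: semantics and query answering.
{\em Theor. Comput. Sci.}, 336(1), 2005.

\bibitem{GM14}
T.~Gogacz and J.~Marcinkowski.
All-instances termination of chase is undecidable.
In {\em ICALP}, 2014.

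\bibitem{GO14}
G.~Grahne and A.~Onet.
The data-exchange chase under the microscope.
arXiv:1407.2279, 2014.

\bibitem{GO18}
G.~Grahne and A.~Onet.
Anatomy of the chase.
{\em Fundam. Inform.}, 157(3), 2018.

\bibitem{Her95}
C.~Herrmann.
On the undecidability of implications between embedded multivalued database dependencies.
{\em Inf. Comput.}, 122:221--235, 1995.
Corrigendum in {\em Inf. Comput.}, 204:1847--1851, 2006.

\bibitem{LM26}
L.~Larroque and Q.~Mani\`ere.
Will my favorite chases terminate if evaluating conjunctive queries does? One does not simply decide this.
arXiv:2605.12349, 2026.

\bibitem{Li22}
C.~T. Li.
Undecidability of network coding, conditional information inequalities, and conditional independence implication.
arXiv:2205.11461, 2022.

\bibitem{Li24}
C.~T. Li.
A pair of Bayesian network structures has undecidable conditional independencies.
arXiv:2405.07107, 2024.

\bibitem{MMS79}
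D.~Maier, A.~O. Mendelzon, and Y.~Sagiv.
Testing implications of data dependencies.
{\em ACM Trans. Database Syst.}, 4(4), 1979.

\bibitem{Mar09}
B.~Marnette.
Generalized schema-mappings: from termination to tractability.
In {\em PODS}, 2009.

\end{thebibliography}

\end{document}
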